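\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Testing the precision in non-quadratic dispersion models:
a sharp $n^{9/10}$ limit for degrees-of-freedom corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To order $n^{-1/2}$, the local powers of the likelihood ratio, Wald, score and gradient tests for the precision of a dispersion model depend on the design only through its rank $p$. We ask how large $p$ can be if these tests are corrected by means of the rank alone. We consider smooth continuous models with a linear predictor, fitted by the consistent root of the likelihood equation, and designs with leverages $O(p/n)$. Suppose that the log-likelihood is not quadratic in the predictor and that $n^{9/10}\ll p\le n^{1-\zeta}$ for some $\zeta>0$. Then, at a suitable value of the predictor, every test based on the profile score, $n$ and $p$ that keeps its level over these designs has trivial local power for some of them. In proper dispersion models this covers all degrees-of-freedom corrections of the four statistics. The exponent is sharp. For any given null value of the precision, we construct a non-normal log-concave location model in which the simplest correction works for all such designs with $p=o(n^{9/10})$. Among non-normal symmetric location models, the critical exponent takes exactly four values: $3/4$, $5/6$, $7/8$ and $9/10$.
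\end{abstract}

\section{Introduction}\label{introduction}

Dispersion models (DMs) carry the methods of normal linear regression over to positive, bounded and circular responses; see \citet{Jorgensen1997}. Their densities are
\begin{equation}\label{dens}
\pi(y;\theta,\phi)=\exp\{\phi\,t(y,\theta)+c(y,\phi)\},
\end{equation}
with position $\theta$ and precision $\phi>0$. The model is called proper (a PDM) if $c(y,\phi)=a_1(y)+a_2(\phi)$. The normal, gamma, inverse Gaussian and von Mises distributions are examples.

In the normal linear model, fitting $p$ coefficients costs $p$ degrees of freedom, whatever the design. \citet[Section~6]{LF2011} found an asymptotic counterpart of this fact in DMs. They expanded, to order $n^{-1/2}$, the local powers of the likelihood ratio, Wald and score tests of $\phi=\phi_0$, and of the gradient test of \citet{Terrell2002}. They observed that the design enters only through its rank, in a term that corresponds to a bias $p/(2\phi)$ of the profile score. This suggests that a correction for degrees of freedom may suffice even when there are many regressors.

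Earlier work with many parameters has produced the exponents $1/2$, $2/3$ and $3/4$. In balanced stratified models, \citet{Sartori2003} showed that the usual statistics are valid for $p=o(n^{1/2})$, and those from the modified profile likelihood for $p=o(n^{3/4})$. \citet{Bellio2023} obtained the second range for the parametric bootstrap. \citet{TangReid2020} studied the modified likelihood root outside the stratified setting, with $p$ below $n^{1/2}$. For a test of all $p$ parameters, \citet{Portnoy1988} justified the chi-square approximation in exponential families when $p=o(n^{2/3})$. \citet{Chardon2026} showed that this range is sharp for logistic regression with Gaussian covariates and zero coefficients, and \citet{He2021} found the boundaries for several multivariate normal problems. For fixed $p$, the next term of the bias is governed by the Bartlett adjustment \citep{Lawley1956,Cordeiro1994}, which can sometimes be made to vanish by a suitable choice of the family \citep{ChesherSmith1997}. One might therefore expect that well-chosen non-normal models imitate the normal model to any prescribed order.

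Our purpose is to show that they cannot, and to find the exact limit. The expansion of the mean of the likelihood ratio statistic has terms $2B_2,2B_3,\ldots$ that depend on the design, the first being Bartlett's. We call the first $k$ for which $B_k$ is nonzero for some design the \emph{index} of the model. Under the smoothness conditions of Section~\ref{DMs}, and for the consistent root of the likelihood equation, we prove the following.
\begin{enumerate}
\item A DM with any link has index at most $5$ at some value of the predictor, unless its log-likelihood is quadratic in the predictor (Theorem~\ref{rigid}).
\item For any given $\phi_0$, each of the indices $2,3,4,5$ occurs in a symmetric log-concave location model (Theorem~\ref{examples}).
\item If the index is $k$ and $n^{1-1/(2k)}\ll p\le n^{1-\zeta}$, no test based on the profile score, $n$ and $p$ has both the correct level and nontrivial local power over the designs with leverages $O(p/n)$ (Theorem~\ref{lower}).
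\item In symmetric location models, subtracting $p/(2\phi_0)$ from the profile score restores the limiting size and local power of all four tests for all such designs with $p=o(n^{1-1/(2k)})$ (Theorem~\ref{upper}).
\end{enumerate}
Thus $9/10$ is the largest exponent that a non-quadratic model allows. The corresponding exponent for the likelihood ratio test of all regression parameters, with known precision, is $8/9$. We are not aware of an earlier bound on the number of Bartlett terms that can vanish for all designs.

Section~\ref{background} collects the tools, and Section~\ref{DMs} describes the models and the tests. Section~\ref{expansion} expands the maximized log-likelihood. The possible indices are found in Section~\ref{index}. Sections~\ref{precision} and~\ref{regression} treat tests on the precision and on the regression parameters, and Section~\ref{conclusions} discusses the scope of the results.

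\section{Background}\label{background}

We use the following known results.
\begin{enumerate}
\item[(F1)] A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ classes is crossed by at least $2(r-1)$ edges \citep{NashWilliams1961,Tutte1961}.
\item[(F2)] Let $A_i$ be independent centred symmetric $p\times p$ matrices with $\|A_i\|\le R$, and let $\sigma^2=\|\sum\Es A_i^2\|$. The largest eigenvalue of $\sum A_i$ exceeds $x>0$ with probability at most $p\exp\{-x^2/(2\sigma^2+2Rx/3)\}$ \citep{Tropp2012}.
\item[(F3)] The central limit theorem for i.i.d.\ variables with finite variance holds in total variation if their law has a nonzero absolutely continuous component \citep{Prokhorov1952}.
\item[(F4)] Consider quadratic forms in i.i.d.\ standardized variables with a fixed law and finite fourth moment. If their symmetric matrices $A$ have zero diagonal and $\|A\|^2/{\rm tr}(A^2)\to0$, the standardized forms are asymptotically normal \citep{deJong1987}.
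\end{enumerate}

Let $\Gamma$ be a connected multigraph, possibly with loops, with vertex set $V$ and edge set $E$. Its cycle rank is $L=|E|-|V|+1$. For a symmetric $n\times n$ matrix $H=(h_{ij})$, put
\[
\Gamma(H)=\sum_{i:V\to\{1,\ldots,n\}}\ \prod_{ab\in E}h_{i(a)i(b)}.
\]
We call $i(a)$ the label of $a$. \citet{MingoSpeicher2012} bounded such sums by operator norms. For projections we need a bound that gains one factor of the leverage for each independent cycle.

\begin{lemma}\label{graphs}
Let $H$ be an orthogonal projection and $h=\max_ih_{ii}>0$. Fix the label of one vertex, the root. The sum over the other labels has absolute value at most
\begin{enumerate}
\item[(a)] $R^{|V|-1}h^L$, if $\max_i\sum_j|h_{ij}|\le R$;
\item[(b)] $h^L$, if every vertex has even degree.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), bound the $L$ edges outside a spanning tree by $h$, and sum over the tree from its leaves to the root.

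For (b), we allow each edge, suitably oriented, to carry its own matrix $A$ with $A=HAH$ and $\|A\|\le1$. The entries of $A$ are at most $h$ in absolute value, and each row and column has sum of squares at most $h$. We use induction on $|V|$. Every cut has a positive even number of edges.

Suppose first that no cut has exactly two edges. A partition into $r\ge2$ classes is then crossed by at least $2r$ edges, so (F1) gives two edge-disjoint spanning trees. For each tree, the squares of the products along it sum to at most $h^{|V|-1}$. Bound the other $|E|-2(|V|-1)$ edges by $h$ and apply the Cauchy--Schwarz inequality to the two trees. The result is $h^L$.

Otherwise, choose a minimal set $S$ of vertices that avoids the root and has exactly two boundary edges. Its nonempty proper subsets have at least four boundary edges. A partition of $S$ into $r\ge2$ classes is thus crossed by at least $2r-1$ edges, and the graph induced on $S$ has two edge-disjoint spanning trees. Let $L_S$ be its cycle rank, and let $a,b\in S$, possibly equal, be the ends of the boundary edges. Let $M_{jj'}$ be the sum for the induced graph with $i(a)=j$ and $i(b)=j'$. Rooting one tree at $a$ and the other at $b$, the preceding argument gives $|x^\top My|\le\|x\|\|y\|h^{L_S}$. Replace $S$ and its boundary edges, which carry $A_1$ and $A_2$, by one edge carrying $h^{-L_S}A_1MA_2$. The new graph is connected, has even degrees and has cycle rank $L-L_S$. The induction hypothesis completes the proof.
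\end{proof}

\section{Dispersion models}\label{DMs}

Let $y_1,\ldots,y_n$ be independent with densities (\ref{dens}), where
\[
\theta_i=\theta(\eta_i),\qquad \eta_i=\eta_0+x_i^\top\beta .
\]
The inverse link $\theta(\cdot)$ is defined on an open interval, and $\eta_0$ is a known offset. The $n\times p$ matrix $X$ with rows $x_i^\top$ has rank $p$. We write $H=X(X^\top X)^{-1}X^\top$, and $h=\max_ih_{ii}$ for the largest leverage. The null hypothesis is $\mathcal H_0:\phi=\phi_0$.

Put $l(y,\eta)=\phi_0t(y,\theta(\eta))$ and $l_j=\partial^jl/\partial\eta^j$. Null moments at $\eta$ are written in brackets, so that $[3]=\Es_\eta(l_3)$, $[211]=\Es_\eta(l_2l_1^2)$, and so on. The \emph{weight} of a moment or cumulant is the sum of the orders of the derivatives in it. The following conditions are assumed throughout, at every $\eta$.
\begin{enumerate}
\item[(A1)] The function $l(y,\cdot)$ is infinitely differentiable and $[11]>0$. For some $\delta_0>0$, each variable $\sup_{|u|\le\delta_0}|l_j(Y,\eta+u)|$, $j\ge1$, has finite moments of all orders. For every monomial $P$ in the $l_j$, including $P=1$,
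\begin{equation}\label{bartlett}
\frac{\dd}{\dd\eta}\Es_\eta P=\Es_\eta\Bigl(\frac{\partial P}{\partial\eta}+Pl_1\Bigr).
\end{equation}
\item[(A2)] The family is differentiable in quadratic mean in $\phi$ at $\phi_0$, with score $t(Y,\theta)+c^{(1)}(Y,\phi_0)$, where $c^{(1)}=\partial c/\partial\phi$. This score has variance $\iota>0$, and its law has a nonzero absolutely continuous component.
\end{enumerate}

A \emph{location model} is a PDM with density proportional to $\exp\{-\phi\rho(y-\theta)\}$, on the line or the circle, and with the identity link. It is \emph{symmetric} if $\rho$ is even. A DM is \emph{quadratic} if $l(y,\cdot)$ is a polynomial of degree at most two for almost all $y$. The only quadratic location model is the normal one.

We always assume that either $\beta=0$ or the model is a location model. The random functions
\[
\ell_i(u)=l(y_i,\eta_i+u)-l(y_i,\eta_i)
\]
are then i.i.d. Fix $\delta\le\delta_0$ so small that $\Es\sup_{|u|\le\delta}\ell_i''(u)\le-3[11]/4$ under $\mathcal H_0$. The \emph{consistent root} $\widehat\beta$ is the maximizer of the likelihood over $\{b:\max_i|x_i^\top(b-\beta)|\le\delta\}$. In all the settings below it is an interior point with probability tending to one. For concave $l$, it is then the global maximum likelihood estimate.

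Let $W=2\sum_i\ell_i(x_i^\top(\widehat\beta-\beta))$ be the likelihood ratio statistic for the true $\beta$ at precision $\phi_0$. The profile score for $\phi$ is
\begin{equation}\label{score}
U=\sum_{i=1}^n\{t(y_i,\widehat\theta_i)+c^{(1)}(y_i,\phi_0)\}=U_0+\frac{W}{2\phi_0},
\end{equation}
where $U_0$ is the score computed with the true $\beta$. In a PDM, $\widehat\phi$ solves $U=n\{a_2'(\phi_0)-a_2'(\widehat\phi)\}$. The likelihood ratio, Wald, score and gradient statistics are then
\begin{align*}
S_1&=2n\{a_2(\widehat\phi)-a_2(\phi_0)-(\widehat\phi-\phi_0)a_2'(\widehat\phi)\},&
S_2&=-n(\widehat\phi-\phi_0)^2a_2''(\widehat\phi),\\
S_3&=-U^2/\{na_2''(\phi_0)\},& S_4&=U(\widehat\phi-\phi_0);
\end{align*}
see \citet{LF2011}. All four are functions of $U$ and $n$.

A \emph{degrees-of-freedom test} is any test, possibly randomized, that depends on the data and the design only through $(U,n,p)$. It may depend in any way on the model, $\eta_0$ and $\phi_0$. In a PDM this includes every transformation or combination of $S_1,\ldots,S_4$ with constants and critical values depending on $n$ and $p$. The simplest corrected statistics, denoted by $S_1^*,\ldots,S_4^*$, are obtained by replacing $U$ with $U^*=U-p/(2\phi_0)$ throughout, including in the equation for $\widehat\phi$.

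\section{Asymptotic expansion of the log-likelihood in DMs}\label{expansion}

In this section $\phi=\phi_0$, and the predictor is rescaled so that $[11]=1$ at $\eta_0$. We combine the usual cumulant calculus \citep{McCullagh1987} with an expansion indexed by trees. Trees are a familiar way of organizing such series; see \citet{Bonhomme2026} for a recent use with nuisance parameters.

Put $g_i(u)=\ell_i(u)+u^2/2$ and $g_{ij}=g_i^{(j)}(0)$. By (\ref{bartlett}),
\begin{equation}\label{centred}
\Es g_{i1}=\Es g_{i2}=0,\qquad \Es g_{i1}^2=1 .
\end{equation}
For $v$ in the range of $H$, let $\mathcal F_s(v)=s\sum_ig_i(v_i)-\|v\|^2/2$. Then $W/2$ is the maximum of $\mathcal F_1$ over $\|v\|_\infty\le\delta$. The critical point equation is $v=sHg'(v)$, where $g'(v)$ has coordinates $g_i'(v_i)$. It has a unique formal solution $v(s)=\sum_{m\ge1}s^mv^{(m)}$.

By induction, $v_i^{(m)}$ is a fixed linear combination of sums over the labels of trees. Each tree has a root of degree one, labelled $i$, and $m$ other vertices. An edge contributes an entry of $H$, and a non-root vertex of degree $j$ with label $i'$ contributes $g_{i'j}$. Write $\mathcal F_s(v(s))=\sum_{m\ge2}s^mT_m$. The derivative of this series is $\sum_ig_i(v_i(s))$, so $T_m$ is a combination of the same kind over unrooted trees with $m$ vertices. In particular,
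\[
T_2=\frac12\sum_{i,j}h_{ij}g_{i1}g_{j1}.
\]

To take expectations, expand each moment in cumulants. A cumulant vanishes unless all its labels agree. Each partition of the vertices therefore contributes a product of cumulants times $\Gamma(H)$, where $\Gamma$ is obtained by merging the vertices in each class. The degree of a merged vertex is the weight of its cumulant. The nonzero terms have three properties.
\begin{enumerate}
\item[(P1)] By (\ref{centred}), a vertex of degree one or two cannot form a class by itself. At least half of the non-root vertices of a tree have such degrees. Hence the number of classes is at most $3/4$ of the number of vertices being partitioned.
\item[(P2)] Every merged vertex has degree at least two. One of degree two consists of two leaves and has cumulant $1$.
\item[(P3)] In a symmetric location model, all merged vertices have even degree. Indeed, reflecting the error multiplies $g_{ij}$ by $(-1)^j$.
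\end{enumerate}

A term of $\Es T_m$ with $r$ classes has cycle rank $L=m-r\ge m/4$. We may thus define $B_L(H)$ as the finite sum of all terms of cycle rank $L$ in $\sum_m\Es T_m$. By (P2), $L\ge1$, and $L=1$ occurs only for $m=2$, which gives $B_1=p/2$. For $L\ge2$ we suppress the vertices of degree two by means of $H^2=H$, and obtain
\begin{equation}\label{BL}
B_L(H)=\sum_\Gamma c_\Gamma\,\Gamma(H).
\end{equation}
Here the graphs are connected, have cycle rank $L$ and have all degrees at least three. The coefficients depend only on the model, $\eta_0$ and $\phi_0$. We use (\ref{BL}) to define $B_L$ on all symmetric matrices.

Since the graphs are connected, $B_L$ is additive over the blocks of a block diagonal design. If every row of a design is repeated $m$ times, the new hat matrix $H_m$ satisfies
\begin{equation}\label{replicate}
B_L(H_m)=m^{1-L}B_L(H).
\end{equation}
Thus $2B_L$ is the term of order $n^{1-L}$ in the usual formal expansion of $\Es W$.

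\begin{proposition}\label{prop}
Let $h\le n^{-\zeta}$ for some $\zeta>0$. Suppose that the model is a symmetric location model, or that $\max_i\sum_j|h_{ij}|$ is bounded. Then $\widehat\beta$ is interior with probability tending to one, and for every fixed integer $K>4/\zeta$,
\begin{equation}\label{W}
\frac W2=T_2+\sum_{L=2}^KB_L(H)+O_p(n^{1/2}h)+o_p(1).
\end{equation}
Moreover, $T_2=p/2+O_p\{(nh)^{1/2}\}$ and $B_L(H)=O(nh^L)$.
\end{proposition}

\begin{proof}
Lemma~\ref{graphs} applies to all the graphs below, by (P3) in the symmetric case. It gives $B_L(H)=O(nh^L)$ at once. The variance of $T_m$ is a sum over partitions that join two trees, so its graphs are connected. By (P2), their cycle rank is at least one, and at least two when $m\ge3$. Hence ${\rm var}(T_2)=O(nh)$, and ${\rm var}(T_m)=O(nh^2)$ for $m\ge3$.

For even $a$, the moment $\Es(v_i^{(m)})^a$ involves $a$ trees joined at the root. By (P1), the resulting graphs have cycle rank at least $am/4$. Therefore, uniformly in $i$,
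\begin{equation}\label{vm}
\|v_i^{(m)}\|_{L^a}=O(h^{m/4}).
\end{equation}
Put $\widetilde v(s)=\sum_{m\le K}s^mv^{(m)}$ and $\widetilde v=\widetilde v(1)$. A union bound with large $a$ gives $\|\widetilde v\|_\infty=o_p(1)$.

Replace each $g_i$ by its Taylor polynomial of degree $K$. On the event $\|\widetilde v\|_\infty\le\delta$, this changes $g_i(\widetilde v_i)$ and $g_i'(\widetilde v_i)$ by $O(h^{K/4})$ in $L^2$, by (A1) and (\ref{vm}). After the replacement, $g'(\widetilde v(s))$ is a polynomial in $s$ that agrees with the formal series $g'(v(s))$ through $s^{K-1}$. Likewise, $\mathcal F_s(\widetilde v(s))$ agrees with $\sum s^mT_m$ through $s^K$. For each $i$, the remaining terms are products of factors $v_i^{(m)}$ whose superscripts sum to at least $K$, with at most one further factor $g_{ij}$. H\"older's inequality and (\ref{vm}) now give
\[
\mathcal F_1(\widetilde v)-\sum_{m\le K}T_m=O_p(nh^{K/4}),\qquad
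\Delta:=\|Hg'(\widetilde v)-\widetilde v\|=O_p(n^{1/2}h^{K/4}).
\]
Both quantities are $o_p(1)$.

Next take $X^\top X=I$, as we may, and put $D_i=\sup_{|u|\le\delta}\ell_i''(u)$. With probability tending to one, all $|D_i|$ are at most $h^{-1/2}$. Truncation at this level changes their mean by $o(1)$. Apply (F2) to the truncated and centred matrices $D_ix_ix_i^\top$, with $R=2h^{1/2}$ and $\sigma^2=O(h)$. It shows that $\sum D_ix_ix_i^\top\preceq-I/2$ with probability tending to one. On this event $\mathcal F_1$ is strongly concave on $\|v\|_\infty\le\delta$. If $\widetilde v$ lies in this set, the maximizer $\widehat v$ satisfies
\[
0\le\mathcal F_1(\widehat v)-\mathcal F_1(\widetilde v)\le\Delta\|\widehat v-\widetilde v\|-\|\widehat v-\widetilde v\|^2/4 .
\]
Hence $\|\widehat v-\widetilde v\|=o_p(1)$, so $\widehat v$ is interior and $W/2=\sum_{m\le K}T_m+o_p(1)$.

Finally, $\sum_{m\le K}\Es T_m$ and $\sum_{L\le K}B_L(H)$ differ by finitely many terms of cycle rank greater than $K/4$. These are $o(1)$. The variance bounds now give (\ref{W}).
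\end{proof}

\section{The index of a dispersion model}\label{index}

The \emph{index} $k=k(\eta_0)$ is the least $L\ge2$ such that $B_L(H)\ne0$ for some orthogonal projection $H$, of any size. It is infinite if there is no such $L$. It may depend on $\phi_0$, and in a location model it does not depend on $\eta_0$. We shall find it without computing the coefficients in (\ref{BL}), by adding a few observations to a normal experiment.

\subsection{Reduction to one and two observations}

Let $\xi\sim N_p(0,I)$, and let $\ell_1,\ldots,\ell_n$ be independent of $\xi$ and of each other. Their laws may now differ. The function
\[
\xi^\top b-\|b\|^2/2+\sum_i\ell_i(x_i^\top b)
\]
has a unique critical point $b$ as a formal power series in the coordinates of the $x_i$. Let $\Psi(x_1,\ldots,x_n)$ be the termwise expectation of the critical value, minus $p/2$.

Consider a monomial of degree $d_i$ in $x_i$, for $i=1,\ldots,n$. Its coefficient depends on the law of $\ell_i$ linearly, and only through the moments of weight $d_i$. We define the \emph{order} of the monomial to be
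\[
1+\sum_{i:\,d_i>0}(d_i/2-1).
\]

\begin{lemma}\label{order}
Let all $\ell_i$ have the law given by the model at $\eta_0$. Then $k(\eta_0)$ is the least order of a monomial that occurs in $\Psi$, over all $n$ and $p$.
\end{lemma}

\begin{proof}
Regard the terms $\xi_jb_j-b_j^2/2$ as $p$ extra observations, with $g(u)=\xi_ju$. The hat matrix of the enlarged design, restricted to the first $n$ observations, is $\widetilde X\widetilde X^\top$, where $\widetilde X=X(I+X^\top X)^{-1/2}$. In the tree expansion, an extra observation can label only a leaf. In a tree with at least two edges, every edge therefore has positive degree in $X$. So the expansion converges at $s=1$ as a formal series in $X$, and gives the critical value. For the extra observations, (\ref{centred}) holds and all cumulants of weight at least three vanish. Hence
\[
\Psi=\sum_{L\ge2}B_L(\widetilde X\widetilde X^\top).
\]

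Passing from $X$ to $\widetilde X$, or back, only adds nonnegative even numbers to the degrees $d_i$, which cannot lower the order. We may thus compute the least order in the variables $\widetilde X$. A labelling of a graph of cycle rank $L$ that uses $r$ distinct labels gives monomials of order $1+|E|-r$. This is at least $L$, with equality exactly when the labelling is injective.

Suppose that $B_L$ vanishes on projections. For small $\widetilde X$, append $N$ copies of the rows of $N^{-1/2}(I-\widetilde X^\top\widetilde X)^{1/2}$. The resulting matrix has orthonormal columns. All degrees in (\ref{BL}) are at least three, so the labellings that use a new row contribute $O(N^{-1/2})$. Letting $N\to\infty$ shows that the polynomial $B_L(\widetilde X\widetilde X^\top)$ is identically zero. Hence no monomial has order less than $k$.

If $k<\infty$, choose $H$ with $B_k(H)\ne0$. In (\ref{replicate}) with $L=k$, the non-injective labellings contribute $O(m^{-k})$. The injective part is therefore nonzero for large $m$, and this is the part of $\Psi$ of order $k$.
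\end{proof}

For one observation, write $\Psi(x_1)=\sum_d\omega_d\|x_1\|^d$, where only even $d$ occur. Call an observation \emph{mixed normal} if $\ell(u)=J^{1/2}Zu-Ju^2/2$, where $J\ge0$ is bounded and $Z$ is an independent standard normal variable. If $\ell_2,\ldots,\ell_n$ are mixed normal, then conditionally on the $J_i$ they combine with $\xi$ into a normal experiment with information $P=I+\sum_{i\ge2}J_ix_ix_i^\top$. Substituting $P^{1/2}b$ for $b$ gives
\begin{equation}\label{mixed}
\Psi(x_1,\ldots,x_n)=\sum_d\omega_d\,\Es(x_1^\top P^{-1}x_1)^{d/2},
\end{equation}
where the $\omega_d$ belong to $\ell_1$. If $\ell_1$ is also mixed normal, twice the critical value is $\chi_p^2$, and all $\omega_d$ vanish.

For a random $\ell$, define the formal series
\[
q(z,u)=\frac{\Es\exp\{z\ell'(u)\}-1}{z}=\sum_{d\ge1}q_d(z,u).
\]
Here $q_d$ is homogeneous of degree $d-1$, and its coefficients are linear in the moments of weight $d$. Let $(u_1,u_2)$ and $(w_1,w_2)$ be independent centred normal pairs, each with unit variances and correlation $r$. Put $z_j=u_j+{\rm i}w_j$. Then $\Es z_jz_{j'}=0$ and $\Es z_ju_{j'}=\Es u_ju_{j'}$. For a polynomial $f(z_1,z_2,u_1,u_2)$, integration by parts gives
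\begin{equation}\label{parts}
\Es(z_1f)=\Es(f_{u_1}+rf_{u_2}),\qquad \Es(z_2f)=\Es(rf_{u_1}+f_{u_2}),
\end{equation}
where subscripts denote partial derivatives. The next proof changes variables from the noise to the solution and introduces an imaginary auxiliary variable. This device is familiar in statistical physics \citep{ParisiSourlas1979}.

\begin{lemma}\label{two}
We have
\begin{equation}\label{omega}
d\,\omega_d=\Es\{u_1q_d(z_1,u_1)+\partial_zq_d(z_1,u_1)\}.
\end{equation}
Let $x_j=s_je_j$, where $e_1,e_2\in\mathbb R^2$ are unit vectors with inner product $r$. Let $f$ and $g$ be the polynomials $q_d$ of $\ell_1$ and $\ell_2$. Then the coefficient of $s_1^ds_2^d$ in $\Psi(x_1,x_2)$ is
\[
\mathcal B(f,g)=r\,\Es\{f(z_1,u_1)g(z_2,u_2)\}.
\]
\end{lemma}

\begin{proof}
First let $\ell_1,\ell_2$ be fixed smooth functions with compact support, and write $\ell_j(u)$ for $\ell_j(s_ju)$. Put $u_j=e_j^\top b$ and $\sigma=\sum_je_j\ell_j'(u_j)$. For small $s_j$, the critical point equation $\xi=b-\sigma$ defines a diffeomorphism. Applying $s_1\partial/\partial s_1$ to the critical value gives $u_1\ell_1'(u_1)$. The ratio of the standard normal densities at $b-\sigma$ and at $b$ is
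\[
\exp(b^\top\sigma-\|\sigma\|^2/2)=\Es_{b'}\exp\{(b+{\rm i}b')^\top\sigma\},\qquad b'\sim N_2(0,I).
\]
Changing variables from $\xi$ to $b$, we obtain
\[
s_1\frac{\partial\Psi}{\partial s_1}
=\Es\Bigl[u_1\ell_1'\,\bigl\{(1-\ell_1'')(1-\ell_2'')-r^2\ell_1''\ell_2''\bigr\}\,e^{z_1\ell_1'+z_2\ell_2'}\Bigr],
\]
where $\ell_j$ is evaluated at $u_j$ and the braces contain the Jacobian. Both sides are smooth in $(s_1,s_2)$, and their Taylor coefficients are polynomials in the derivatives of the $\ell_j$ at zero. The identity therefore holds for formal series, and can be averaged over the $\ell_j$.

The means of $e^{z\ell'}$, $\ell''e^{z\ell'}$, $\ell'e^{z\ell'}$ and $\ell'\ell''e^{z\ell'}$ are $1+zq$, $q_u$, $q+zq_z$ and $q_{uz}$. Put $M=u(f+zf_z)$ and $N=uf_{uz}$, evaluated at $(z_1,u_1)$. Taking $\ell_2=0$ gives $d\,\omega_d=\Es(M-N)$, which is (\ref{omega}) by (\ref{parts}). For two observations, $d$ times the required coefficient is
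\begin{align*}
\Es\{(M-N)(z_2g-g_u)-r^2Ng_u\}
&=r\,\Es\{(M_u-N_u)g-rNg_u\}\\
&=r\,\Es\{(M_u-z_1N)g\},
\end{align*}
where (\ref{parts}) is used twice. By Euler's identity, $M_u-zN=f+zf_z+uf_u=d\,f$.
\end{proof}

We represent a homogeneous polynomial $f=\sum_{j=0}^mc_jz^ju^{m-j}$ by its coefficients $(c_0,\ldots,c_m)$, and define
\[
\D=\frac12\partial_u^2+\partial_u\partial_z,\qquad
Q(f)=\sum_{j+j'\le m}\frac{(m-j)!\,(m-j')!}{(m-j-j')!}\,c_jc_{j'}.
\]
Evaluate $\mathcal B(f,f)$ by Wick's rule. Making $a$ pairings within one copy of $f$ produces $\D^af/a!$. The form $Q$ counts the pairings between the two copies, in which no $z$ is paired with a $z$. Hence
\begin{equation}\label{wick}
\mathcal B(f,f)=\sum_{0\le a\le m/2}r^{m+1-2a}\,Q(\D^af/a!).
\end{equation}
The cases that we need are $Q(c_0)=c_0^2$ and
\begin{align*}
Q(c_0,c_1,c_2)&=2c_0^2+4c_0(c_1+c_2)+c_1^2,\\
Q(c_0,c_1,c_2,0)&=6c_0^2+12c_0(c_1+c_2)+4c_1^2+4c_1c_2,\\
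Q(c_0,\ldots,c_4)&=24c_0^2+48c_0(c_1+\cdots+c_4)+18c_1^2+24c_1c_2+12c_1c_3+4c_2^2,\\
Q(c_0,c_1,c_2,0,0,0)&=120c_0^2+240c_0(c_1+c_2)+96c_1^2+144c_1c_2+36c_2^2.
\end{align*}

\subsection{General dispersion models}

\begin{theorem}\label{rigid}
Suppose that $k(\eta)\ge6$ throughout an open interval. Then, on that interval, $l(y,\cdot)$ is a polynomial of degree at most two for almost all $y$, and the information $[11]$ is constant. In particular, every non-quadratic DM has index at most $5$ at some $\eta_0$.
\end{theorem}

\begin{proof}
The monomials of degree $d$ in one row have order $d/2$. Those of degree $d$ in each of two rows have order $d-1$. Lemmas~\ref{order} and~\ref{two} therefore give, at every point of the interval and for every $r\in[-1,1]$,
\[
\omega_4=\omega_6=0,\qquad \mathcal B(q_d,q_d)=0\quad(d=3,5,6).
\]
These equations are unaffected by rescaling $u$, so the normalization $[11]=1$ can be dropped. By (\ref{wick}), $\mathcal B(f,f)=0$ for all $r$ means that $Q(\D^af)=0$ for all $a$. We treat the weights in turn. At each stage we differentiate the identities already obtained, using (\ref{bartlett}).

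\medskip\noindent\emph{Weight three.} We have $q_3=([3]/2,[21],[111]/6)$. Differentiating $[2]+[11]=0$ gives $[3]+3[21]+[111]=0$. The condition $Q(\D q_3)=0$ reads $[3]/2+[21]=0$. It follows that $q_3=([3]/2)(1,-1,1/6)$ and $Q(q_3)=-[3]^2/12$. Thus all moments of weight three vanish, and $[11]$ is constant.

\medskip\noindent\emph{Weight four.} Differentiating $[3]=[21]=[111]=0$ gives
\[
[4]+[31]=0,\qquad [31]+[22]+[211]=0,\qquad 3[211]+[1111]=0.
\]
Since $q_4=([4]/6,\,([22]+[31])/2,\,[211]/2,\,[1111]/24)$, formula (\ref{omega}) yields
\begin{equation}\label{omega4}
\omega_4=\frac{[4]}8+\frac{[31]+[22]+[211]}2=\frac{[4]}8 .
\end{equation}
Hence $\omega_4=0$ implies
\begin{equation}\label{four}
[4]=[31]=0,\qquad [211]=-[22],\qquad [1111]=3[22].
\end{equation}

\medskip\noindent\emph{Weight five.} Put $D=[5]$, $F=[32]$ and $\mu=\dd[22]/\dd\eta$. Differentiating $[22]$ and (\ref{four}) gives
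\begin{gather*}
[41]=-D,\qquad [311]=D-F,\qquad [221]=\mu-2F,\\
[2111]=5F-D-3\mu,\qquad [11111]=4D-20F+15\mu .
\end{gather*}
We substitute these in
\[
q_5=\Bigl(\frac{[5]}{24},\ \frac{[41]+3[32]}6,\ \frac{[311]+2[221]}4,\ \frac{[2111]}6,\ \frac{[11111]}{120}\Bigr).
\]
This gives $\D^2q_5=(D-8F+8\mu)/4$, so that $D=8F-8\mu$. Then
\begin{align*}
q_5&=\Bigl(\frac{F-\mu}3,\ \frac{8\mu-5F}6,\ \frac{3F-6\mu}4,\ \frac{5\mu-3F}6,\ \frac{12F-17\mu}{120}\Bigr),\\
\D q_5&=\Bigl(\frac{4\mu-F}2,\ \frac{F-4\mu}2,\ \frac{4\mu-3F}4\Bigr),
\end{align*}
and consequently
\[
Q(\D q_5)=\frac{(4\mu-F)(4\mu-5F)}4,\qquad Q(q_5)=\frac{36\mu^2-32\mu F-19F^2}{60}.
\]
The first form vanishes only if $\mu=F/4$ or $\mu=5F/4$. The second then equals $-33F^2/80$ or $-11F^2/240$, respectively. Hence $F=\mu=D=0$, and all moments of weight five vanish.

\medskip\noindent\emph{Weight six.} Put $A=-[321]$, $G=[3111]$, $C=[6]$ and $R=G+3[2211]$. Differentiating the seven moments of weight five gives
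\begin{gather*}
[51]=-C,\quad [411]=2A-G,\quad [42]=C-2A+G,\quad [33]=3A-G-C,\\
[222]=2A-[2211],\qquad [21111]=-R,\qquad [111111]=5R .
\end{gather*}
The coefficients of $q_6$ are
\begin{gather*}
\frac{[6]}{120},\qquad \frac{[51]+4[42]+3[33]}{24},\qquad \frac{[411]+6[321]+2[222]}{12},\\
\frac{[3111]+3[2211]}{12},\qquad\frac{[21111]}{24},\qquad \frac{[111111]}{720}.
\end{gather*}
For a normal observation, $\ell(u)=Zu-u^2/2$, the corresponding polynomial is $q_6^0=(0,0,-1/6,1/4,-1/8,1/48)$. Thus
\[
f:=q_6-\frac R3\,q_6^0=\Bigl(\frac C{120},\ \frac{A+G}{24},\ -\frac G{36},\ 0,0,0\Bigr).
\]
The right side of (\ref{omega}) vanishes on $q_6^0$. Evaluating it on $f$ gives $\omega_6=(C+2G+6A)/48$, so $C=-2G-6A$. By (\ref{mixed}), $\mathcal B(q_6,q_6^0)$ is a multiple of $\omega_6$ and hence zero. Also $\mathcal B(q_6^0,q_6^0)=0$. Since $\mathcal B$ is symmetric and bilinear, $\mathcal B(f,f)=0$. Now $\D f=(-A/3,\,(G+3A)/12,\,-G/12,\,0)$, and
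\[
Q(\D f)=\frac{A(G-A)}{12},\qquad Q(f)=\frac{G^2+6A(G-A)}{180}.
\]
Both vanish only if $G=A=0$. Then $C=0$ as well, and $\Es_\eta(l_3^2)=[33]=0$. The null sets of (\ref{dens}) do not depend on $\eta$, and $l_3$ is continuous in $\eta$. Therefore $l_3(y,\cdot)$ vanishes on the interval for almost all $y$.
\end{proof}

\subsection{Symmetric location models}

\begin{theorem}\label{examples}
(a) In a non-normal symmetric location model, the index is the least $L\in\{2,3,4\}$ with $\omega_{2L}\ne0$. It equals $5$ if there is no such $L$.

(b) Let $\phi_0>0$ and $k\in\{2,3,4,5\}$. There are arbitrarily small $\alpha\in\mathbb R^4\setminus\{0\}$ such that the symmetric, strongly log-concave location model with
\begin{equation}\label{model}
\phi_0\,t(y,\theta)=-\rho_\alpha(y-\theta),\qquad
\rho_\alpha(x)=\frac{x^2}2+\sum_{j=1}^4\alpha_j\cos(jx),
\end{equation}
has index $k$ at $\phi_0$.
\end{theorem}

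\begin{proof}
(a) Let $k'$ be the stated value. The index is at most $k'$ by Lemma~\ref{order} and Theorem~\ref{rigid}. For the converse we may suppose that $k'\ge3$, so that $\omega_4=0$. Note also that $\omega_2=([2]+[11])/2=0$.

All moments of odd weight vanish by symmetry, so (\ref{omega4}) and (\ref{four}) hold. Normalize $[11]=1$. Then $[22]\ge[2]^2=1$, and there is a bounded $J\ge0$ with $\Es J=1$ and $\Es J^2=[22]$. By (\ref{four}), the corresponding mixed normal observation has the same moments as the model up to weight four.

Consider a monomial of order less than $k'$. If one of its degrees is odd, its coefficient is zero. Otherwise every $d_i$ is less than $2k'$. Moreover, at most one $d_i$ exceeds four, since two such degrees would give order at least five. Number the rows so that $d_i\le4$ for $i\ge2$. Replacing $\ell_2,\ldots,\ell_n$ by mixed normal observations leaves the coefficient unchanged. By (\ref{mixed}), the coefficient is then a multiple of $\omega_{d_1}$, which is zero. Lemma~\ref{order} shows that the index is at least $k'$.

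(b) For small $\alpha$ we have $\rho_\alpha''\ge1/2$. Conditions (A1) and (A2) hold, because the tails are Gaussian and $\rho_\alpha$ is analytic with polynomially bounded derivatives. Rescaling $u$ does not affect which $\omega_d$ vanish, so we do not normalize. The series for one observation is the Taylor series in $s$ of
\[
\Psi_\alpha(s)=\Es\max_b\{\xi b-b^2/2+\rho_\alpha(Y)-\rho_\alpha(Y-sb)\}-1/2,
\]
where $Y$ has density proportional to $e^{-\rho_\alpha}$. This function is smooth in $(\alpha,s)$ near zero. Indeed, by strong concavity, the maximizer and its derivatives are bounded by polynomials in $|\xi|$ and $|Y|$.

Put $\tau=s^2/(1+s^2)$ and write the series as $\sum_{L\ge2}\nu_L(\alpha)\tau^L$. The first nonzero $\nu_L$ and the first nonzero $\omega_{2L}$ occur at the same $L$. At $\alpha=0$ all $\nu_L$ vanish, the maximum is $(\xi+sY)^2/\{2(1+s^2)\}$, and the residual $Y-sb$ is $N(0,1-\tau)$. Differentiating both the maximand and the density of $Y$, we find
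\begin{align*}
\frac{\partial\Psi_\alpha}{\partial\alpha_j}\Big|_{\alpha=0}
&=e^{-j^2/2}-e^{-j^2(1-\tau)/2}-{\rm cov}\{\cos(jY),\,\tau Y^2/2\}\\
&=-e^{-j^2/2}\sum_{L\ge2}\frac{(j^2\tau/2)^L}{L!}.
\end{align*}
The Jacobian of $\alpha\mapsto(\nu_2,\nu_3,\nu_4,\nu_5)$ at zero is thus a Vandermonde matrix in the distinct numbers $j^2$, with rescaled rows and columns. By the inverse function theorem, there are arbitrarily small $\alpha$ for which $\nu_k\ne0$ and the other three coordinates vanish. Such an $\alpha$ is nonzero, so the model is not normal. Part (a) shows that its index is $k$.
\end{proof}

For $k=5$, the solutions form a curve through the origin. Solving the linearized equations gives
\[
\alpha_j=\varrho\,(-1)^j\binom{8}{4-j}\frac{e^{j^2/2}}{j^2}+O(\varrho^2),\qquad \varrho\to0 .
\]
The familiar models lie at the other end of the scale. For the von Mises model with identity link, $[4]=\phi_0I_1(\phi_0)/I_0(\phi_0)>0$, where $I_j$ is the modified Bessel function. Its index is $2$, by (\ref{omega4}). For the gamma model with logarithmic link, $[3]=-[21]=\phi_0$. Then $\D q_3\ne0$, and the index is again $2$.

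\section{Tests for the precision parameter}\label{precision}

We consider the local alternatives $\phi_n=\phi_0+\epsilon n^{-1/2}$, with $\epsilon$ fixed. By (A2), the log-likelihood ratio of $\phi_n$ to $\phi_0$ is $\epsilon n^{-1/2}U_0-\epsilon^2\iota/2+o_p(1)$. The alternatives are therefore contiguous, and under them $n^{-1/2}U_0$ converges in law to $N(\epsilon\iota,\iota)$ \citep[Chapters~6 and~7]{vdV1998}. Let $\mathcal X(n,p,\kappa)$ be the set of $n\times p$ designs of rank $p$ with $h\le\kappa p/n$.

\begin{theorem}\label{lower}
Let a DM have finite index $k$ at $\eta_0$, and let $\beta=0$. There are constants $\kappa,c_0>0$, depending only on the model, $\eta_0$ and $\phi_0$, with the following property. Suppose that $p\le n^{1-\zeta}$ for some $\zeta>0$, and that
\[
\lambda=\liminf_{n\to\infty}\bigl(p/n^{1-1/(2k)}\bigr)^k\in(0,\infty].
\]
For every $\epsilon$ with $|\epsilon|<c_0\lambda$, there are designs $X,X'\in\mathcal X(n,p,\kappa)$ such that the total variation distance between the law of $U$ under $(X,\phi_0)$ and its law under $(X',\phi_n)$ tends to zero.

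Consequently, a degrees-of-freedom test with asymptotic level $\gamma$ uniformly over $\mathcal X(n,p,\kappa)$ has power at most $\gamma+o(1)$ under $(X',\phi_n)$.
\end{theorem}

\begin{proof}
Fix an $n_0\times p_0$ design $X_0$ whose hat matrix satisfies $B_k(H_0)\ne0$. Put $N=\lfloor p/p_0\rfloor$ and $m=\lfloor n/(4n_0p)\rfloor$. Both tend to infinity. For $0\le j\le N$, form a block diagonal design $X^{(j)}$ from
\begin{itemize}
\item $j$ copies of $X_0$ with each row repeated $m$ times;
\item $N-j$ copies of $X_0$ with each row repeated $2m$ times;
\item $p-Np_0$ columns of $m$ ones.
\end{itemize}
These blocks use at most $2mn_0p\le n/2$ rows. Let all remaining rows be zero. The rank is $p$, the leverages are at most $1/m$, and the absolute row sums of the hat matrix $H^{(j)}$ are at most $n_0$. Hence $X^{(j)}\in\mathcal X(n,p,8n_0)$ for large $n$. Proposition~\ref{prop} applies along every sequence $j=j_n$, with $\zeta/2$ in place of $\zeta$.

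Take a large fixed $K\ge k$ and put $b_j=\sum_{L=2}^KB_L(H^{(j)})$. By additivity and (\ref{replicate}), the $b_j$ form an arithmetic progression with step
\[
\sum_{L=k}^K(1-2^{1-L})m^{1-L}B_L(H_0)\sim(1-2^{1-k})m^{1-k}B_k(H_0).
\]
The step tends to zero, whereas
\begin{equation}\label{range}
|b_N-b_0|\sim C_0\,p^k/n^{k-1}
\end{equation}
for a constant $C_0>0$. Put $c_0=C_0/(\iota\phi_0)$. If $|\epsilon|<c_0\lambda$, we can choose $j$ and $j'$ such that
\[
b_j-b_{j'}=\epsilon\iota\phi_0n^{1/2}+o(1).
\]
Let $X=X^{(j)}$ and $X'=X^{(j')}$. By (\ref{score}), Proposition~\ref{prop} and contiguity, the statistic
\[
Z_n=n^{-1/2}\{U-(p/2+b_j)/\phi_0\}
\]
equals $n^{-1/2}U_0+o_p(1)$ under $(X,\phi_0)$. It equals $n^{-1/2}U_0-\epsilon\iota+o_p(1)$ under $(X',\phi_n)$. In both cases it converges in law to $N(0,\iota)$.

It remains to strengthen this to total variation. Let $V_n$ be the contribution to $n^{-1/2}U_0$ of $\lfloor n/2\rfloor$ observations with zero rows. These observations do not affect $W$, so $V_n$ and $Z_n-V_n$ are independent. Under $\phi_0$, (F3) shows that $V_n$ tends to $N(0,\iota/2)$ in total variation.

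The likelihood ratio of these observations is uniformly integrable, by contiguity, and differs from $\exp(\epsilon V_n-\epsilon^2\iota/4)$ by $o_p(1)$. On each event $\{|V_n|\le R\}$, the difference therefore tends to zero in mean. It follows that under $\phi_n$, $V_n$ tends to $N(\epsilon\iota/2,\iota/2)$ in total variation.

The remainder $Z_n-V_n$ converges in law to $N(0,\iota/2)$ in the first case and to $N(-\epsilon\iota/2,\iota/2)$ in the second. By Scheff\'e's lemma, convolution with a fixed normal density turns convergence in law into convergence in total variation. So $Z_n$ tends to $N(0,\iota)$ in total variation in both cases. The last assertion follows because $X$ and $X'$ have the same $n$ and $p$.
\end{proof}

\begin{theorem}\label{upper}
Let a symmetric location model have finite index $k$. Consider any sequence of designs with $h=o(n^{-1/(2k)})$, and any values of $\beta$. Under $\phi_n$, including the case $\epsilon=0$, each of $S_1^*,\ldots,S_4^*$ converges in law to $(Z+\epsilon\iota^{1/2})^2$, where $Z\sim N(0,1)$. This is also the limit when $\beta$ is known. In particular, for every fixed $\kappa$, the convergence is uniform over $\mathcal X(n,p,\kappa)$ when $p=o(n^{1-1/(2k)})$.
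\end{theorem}

\begin{proof}
The terms $B_L(H)$ with $2\le L<k$ vanish, and the later ones are $O(nh^k)=o(n^{1/2})$. Proposition~\ref{prop} thus gives $W=p+o_p(n^{1/2})$ under $\phi_0$. By contiguity, the same holds under $\phi_n$. Hence $U^*=U_0+o_p(n^{1/2})$, by (\ref{score}). The function $a_2$ is smooth, and $a_2''(\phi_0)=-\iota$. The corrected estimate of $\phi$ is therefore $\phi_0+U^*/(n\iota)+O_p(n^{-1})$. Taylor expansion of the four statistics gives $S_i^*=(U^*)^2/(n\iota)+o_p(1)$, and the limit follows. Uniformity holds because the sequence of designs is arbitrary.
\end{proof}

By Theorem~\ref{rigid}, every non-quadratic DM has a value $\eta_0$ with $k\le5$. If $p/n^{9/10}\to\infty$ and $p\le n^{1-\zeta}$, then $\lambda=\infty$, and Theorem~\ref{lower} applies to every $\epsilon$. If $p$ is of exact order $n^{9/10}$, it applies at least to all small $\epsilon$. On the other hand, the model (\ref{model}) with $k=5$ satisfies Theorem~\ref{upper} for all $p=o(n^{9/10})$. This model is log-concave, so the conclusion holds for the global maximum likelihood estimate. The exponent $9/10$ is therefore sharp.

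\section{Tests for the regression parameters}\label{regression}

The index also governs the likelihood ratio test of a fully specified $\beta$ when $\phi=\phi_0$ is known. As $p\to\infty$, the $\chi_p^2$ approximation to $W$ is valid exactly when
\begin{equation}\label{wilks}
(W-p)/(2p)^{1/2}\ \to\ N(0,1)\quad\mbox{in law}.
\end{equation}

\begin{corollary}
Let the index at $\eta_0$ be $k<\infty$, and put $a=(2k-2)/(2k-1)$. Suppose that $p\to\infty$ and $p\le n^{1-\zeta}$ for some $\zeta>0$.

(a) If the model is a symmetric location model and $p=o(n^a)$, then (\ref{wilks}) holds for all designs with $h=O(p/n)$.

(b) In any DM, if $\liminf p/n^a>0$, then (\ref{wilks}) fails at $\beta=0$ for some designs with $h=O(p/n)$.
\end{corollary}

\begin{proof}
The diagonal part of $2T_2$ has mean $p$ and variance $O(nh^2)=o(p)$. The off-diagonal part has variance $2p\{1+o(1)\}$, and its matrix has norm at most one. By (F4), $(2T_2-p)/(2p)^{1/2}$ is asymptotically standard normal. The remainders in (\ref{W}) are $o_p(p^{1/2})$. Whenever Proposition~\ref{prop} applies, (\ref{wilks}) is thus equivalent to $\sum_{L=2}^KB_L(H)=o(p^{1/2})$. In (a), this sum is $O(p^k/n^{k-1})=o(p^{1/2})$. In (b), by (\ref{range}), one of $|b_0|$ and $|b_N|$ is at least a positive constant times $p^{1/2}$.
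\end{proof}

Table~\ref{tab} lists all the possibilities for non-normal symmetric location models. The von Mises linear model belongs to the first column.

\begin{table}[!htp]
\begin{center}
\caption{Critical exponents of $p$ in non-normal symmetric location models, for designs with leverages $O(p/n)$.}\label{tab}
\medskip
\begin{tabular}{lcccc}\hline
Index & 2 & 3 & 4 & 5\\\hline
Degrees-of-freedom tests on $\phi$ & $3/4$ & $5/6$ & $7/8$ & $9/10$\\
Likelihood ratio test on $\beta$, with $\phi$ known & $2/3$ & $4/5$ & $6/7$ & $8/9$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}\label{conclusions}

The observation of \citet{LF2011} that precision tests depend on the design only through its rank can be extended a long way, but not indefinitely. In a non-normal location model the first three Bartlett terms can vanish for every design, while the first four cannot. Theorem~\ref{examples} explains why the change occurs at this point. In a symmetric model, each of $B_2$, $B_3$ and $B_4$ is removed by one further scalar condition. In $B_5$, two observations interact for the first time through their moments of weight six. Removing that interaction forces the third derivative of the log-likelihood to be zero.

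The results have some limitations. The examples of index greater than two are tuned to the value $\phi_0$ under test, and are meant to establish sharpness. The matching positive results are proved only for symmetric location models, so for other DMs the exponent $1-1/(2k)$ is only an upper limit. When the log-likelihood is not concave, all statements concern the consistent root.

Finally, the lower bound is a consequence of using only the rank. In a symmetric location model, subtract $\{p/2+\sum_{L=2}^KB_L(H)\}/\phi_0$ from $U$, with $K>4/\zeta$. Proposition~\ref{prop} and the proof of Theorem~\ref{upper} then give the limiting size and local power of the case of known $\beta$ whenever $h\le n^{-\zeta}$.

\end{document}
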